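# A Short Proof of the Rate-Distortion Formula for Asynchronously Sampled Memoryless Cyclostationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossy compression of uniform samples of a zero-mean cyclostationary Gaussian process with a continuous, positive variance function. The sampling interval exceeds the correlation length, and the permitted mean squared error is positive and below the smallest variance. Abakasanga, Shlezinger and Dabora expressed the rate-distortion function (RDF) in this setting as the limit superior of a sequence of RDFs for synchronous sampling. We give a short, self-contained proof, in which one likelihood ratio yields both halves of the coding theorem and a geometric sum identifies the limit. When the ratio of the period to the sampling interval is irrational, the limit superior is an ordinary limit and equals an explicit integral. The formula was also asserted for rational ratios. We show that it holds for integer ratios, and that for the other rational ratios it holds exactly when the RDF is at least that integral, a condition which can fail.

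## I. Introduction

The statistics of many communications signals repeat with the symbol period, so these signals are modeled as continuous-time (CT) wide-sense cyclostationary (WSCS) processes [2]. Their samples have periodic statistics if the sampling interval is commensurate with the period. This case is called *synchronous sampling*. Under *asynchronous sampling* the two are incommensurate, and the statistics of the samples are in general only almost periodic.

The rate-distortion function (RDF) of a synchronously sampled Gaussian process follows from the work of Kipnis, Goldsmith and Eldar [3]. Abakasanga, Shlezinger and Dabora [1] treated asynchronous sampling, for independent samples and low distortion. Their main result, [1, Thm. 4], gives the RDF as the limit superior of the RDFs of a sequence of synchronous approximations. Its proof combines the general information-spectrum formula [4] with an exchange of limits, which calls for convergence in distribution uniformly in the blocklength. Tan, Dabora and Poor [5], [6] later applied the information-spectrum approach to samples with memory.

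In this work we prove the result of [1] from two lemmas, with no exchange of the blocklength and approximation limits. The first lemma identifies the RDF with the time average of a continuous periodic function along the sampling instants. The second shows that this average is continuous in the sampling interval wherever sampling is asynchronous. Both are proved in full, using only the weak law of large numbers, the Jensen and Cauchy–Schwarz inequalities, and approximation by trigonometric polynomials.

The argument also corrects the statement. The theorem in [1] is asserted for synchronous sampling as well, and there it is not always true. We prove it in every case in which it is true, which includes every case of asynchronous sampling in the model of [1]. We also identify the exceptions exactly and give a modified formula without exceptions.

The ingredients have classical origins. The second lemma is Weyl's proof of equidistribution [7], with the dependence on the rotation angle kept in view. The first is a standard type of coding theorem, and we claim no novelty for its statement. Its converse is Shannon's lower bound [8] in variational form [9], and its direct part uses Shannon's random codebook and backward channel. Bounds that would serve for the direct part appear in [10, Sec. 9.3] and [11, Ch. 25]. Taşçı and Kostina [12] obtain a much finer expansion for non-identically distributed sources, under an excess-distortion criterion, using typical sets and Berry–Esseen bounds. Our direct part needs neither a distortion-typical set nor an estimate of the probability of a distortion ball. It uses the fact that each of $M+1$ independent, identically distributed (IID) vectors is equally likely to be nearest to an independent point. The closest ideas we know are the analysis of codeword ranks by Elkayam and Feder [13] and the change of measure of Matsuta and Uyematsu [14].

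Section II fixes definitions, and Section III presents the model and the two lemmas. Section IV proves the main theorem and relates it to [1]. Section V gives numerical examples, and Section VI concludes. The lemmas are proved in the appendices.

## II. Preliminaries and Background

### A. Notations

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, $\mathbb 1_{\mathcal E}$ is the indicator of an event $\mathcal E$, and $j=\sqrt{-1}$. We write $\mathcal N(\mathbf 0,\mathsf K)$ for the zero-mean Gaussian law with covariance $\mathsf K$. Rates are in nats, except in Section V. Numbered items of [1] refer to its arXiv version.

### B. The Rate-Distortion Function

Let $\{S[i]\}_{i\ge1}$ be a real source and let $\mathbf S=(S[1],\dots,S[k])$. A *code* of blocklength $k$ consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathbb R^k$ and a measurable rule that assigns one of them, $\hat{\mathbf S}$, to $\mathbf S$. Its rate is $\frac1k\ln M$ and its distortion is $\frac1k\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2$.

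**Definition 1.** A pair $(R,D)$ is *achievable* if, for every $\eta>0$ and all sufficiently large $k$, some code of blocklength $k$ has rate at most $R+\eta$ and distortion at most $D+\eta$. The RDF $R(D)$ is the infimum of the $R$ for which $(R,D)$ is achievable.

This is the operational definition used in [1].

## III. Problem Formulation and Auxiliary Results

### A. Source Model

Let $S_c(t)$ be a real, zero-mean, CT WSCS Gaussian process, that is, one whose covariance is invariant under a time shift by a period $T_{\rm ps}$. Its variance $\sigma^2(t)$ is continuous and positive, and its covariance vanishes at lags larger than $\tau_m$. The process is sampled at intervals

$$T_{\rm s}=\frac{T_{\rm ps}}{p+\epsilon}>\tau_m,$$

where $p$ is a positive integer and $\epsilon\in[0,1)$. The samples $S_\epsilon[i]=S_c(iT_{\rm s})$ are therefore independent. We denote their RDF by $R_\epsilon(D)$. Sampling is asynchronous precisely when $\epsilon$ is irrational. As in [1, Thm. 4], we assume

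$$0<D<\min_t\sigma^2(t). \tag{1}$$

The synchronous approximations replace $\epsilon$ by $\epsilon_n=\lfloor n\epsilon\rfloor/n$, for $n\geq1$. The resulting variances have period $p_n=pn+\lfloor n\epsilon\rfloor$. Under (1) the reverse waterfilling level equals $D$, so the quantity $R_n(D)$ of [1, Prop. 1] is

$$R_n(D)=\frac1{2p_n}\sum_{i=1}^{p_n}\ln\frac{\sigma^2\big(iT_{\rm ps}/(p+\epsilon_n)\big)}{D}. \tag{2}$$

We use only the expression (2). That it is the RDF of the $n$th approximation also follows from Lemma 1 below. The formula asserted in [1, Thm. 4], for every $\epsilon\in[0,1)$, is

$$R_\epsilon(D)=\limsup_{n\to\infty}R_n(D). \tag{3}$$

### B. A Coding Lemma

**Lemma 1.** *Let $S[1],S[2],\dots$ be independent zero-mean Gaussian variables whose variances satisfy $0<D<\sigma_i^2\le V<\infty$. If*

$$r_k=\frac1{2k}\sum_{i=1}^k\ln\frac{\sigma_i^2}{D}$$

*converges to a limit $r$, then $R(D)=r$.*

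*Proof.* See Appendix A. ∎

### C. Averages of Sampled Periodic Functions

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be continuous with period $1$, and let $\bar g=\int_0^1g(t)\,dt$. The limit*

$$A_g(x)=\lim_{k\to\infty}\frac1k\sum_{i=1}^kg(ix)$$

*exists for every real $x$, and equals $\bar g$ when $x$ is irrational. Moreover, for every real $x$, we have $A_g(y)\to\bar g$ as $y\to x$ with $y\ne x$.*

*Proof.* See Appendix B. ∎

## IV. Rate-Distortion Characterization

### A. Main Result

Define

$$\bar R(D)=\frac1{2T_{\rm ps}}\int_0^{T_{\rm ps}}\ln\frac{\sigma^2(t)}{D}\,dt .$$

**Theorem 1.** *Consider the source of Section III-A, with $D$ satisfying (1).*

*(a) If $\epsilon$ is irrational, then $R_\epsilon(D)=\lim_{n\to\infty}R_n(D)=\bar R(D)$.*

*(b) If $\epsilon=0$, then $R_\epsilon(D)=R_n(D)$ for every $n$.*

*(c) If $\epsilon=u/v\in(0,1)$ in lowest terms, then $R_\epsilon(D)=R_n(D)$ for every multiple $n$ of $v$, and*

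$$\limsup_{n\to\infty}R_n(D)=\max\{R_\epsilon(D),\bar R(D)\}.$$

*Thus (3) holds in cases (a) and (b), and it holds in case (c) if and only if $R_\epsilon(D)\ge\bar R(D)$.*

*Proof.* Put

$$g(t)=\frac12\ln\frac{\sigma^2(tT_{\rm ps})}{D},\qquad x=\frac1{p+\epsilon},\qquad x_n=\frac1{p+\epsilon_n}=\frac n{p_n}.$$

The function $g$ is continuous with period $1$, and $\bar g=\bar R(D)$. For the source $S_\epsilon$, the quantity $r_k$ of Lemma 1 is $\frac1k\sum_{i=1}^kg(ix)$, which converges by Lemma 2. Also, (2) is the average of the periodic sequence $g(ix_n)$ over a period. Hence

$$R_\epsilon(D)=A_g(x),\qquad R_n(D)=A_g(x_n). \tag{4}$$

We have $x_n\to x$, and $x_n=x$ exactly when $n\epsilon$ is an integer. For such $n$, (4) gives $R_n(D)=R_\epsilon(D)$. If infinitely many other $n$ remain, then $R_n(D)\to\bar R(D)$ along them, by Lemma 2.

In case (a), $n\epsilon$ is never an integer, and $A_g(x)=\bar R(D)$ because $x$ is irrational. In case (b), $n\epsilon$ is always an integer. In case (c) it is an integer exactly when $v$ divides $n$, and since $v\ge2$, both alternatives occur infinitely often. ∎

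**Remark 1.** Under the same assumptions, all three cases give $R_\epsilon(D)=\lim_{n\to\infty}R_{n!}(D)$. This version of (3) holds for every $\epsilon\in[0,1)$.

The condition in case (c) cannot be removed.

**Proposition 1.** *For every positive integer $p$, rational $\epsilon\in(0,1)$ and $D>0$, there is a source satisfying (1) and all the assumptions of Section III-A for which $R_\epsilon(D)=2$ and $\limsup_nR_n(D)=3$.*

*Proof.* Every continuous positive $g$ of period $1$ comes from an admissible source. Indeed, let $\sigma^2(t)=De^{2g(t/T_{\rm ps})}$, choose $0<\tau_m<T_{\rm s}$, and set

$$S_c(t)=\sigma(t)\,\frac{B(t+\tau_m)-B(t)}{\sqrt{\tau_m}},$$

where $B$ is a two-sided standard Brownian motion. The covariance of this process is $\sigma(t)\sigma(t')\max\{0,1-|t-t'|/\tau_m\}$, and (1) holds.

Write $\epsilon=u/v$ and $N=pv+u$, so that $x=v/N\in(0,1)$. Take

$$g(t)=3+\cos(2\pi t)-\cos(2\pi Nt).$$

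Along the points $t=ix$, the first cosine averages to $0$ and the second always equals $1$. Thus $R_\epsilon(D)=2$ by (4), whereas $\bar R(D)=3$. Theorem 1(c) completes the proof. ∎

### B. Discussion and Relationship with the Derivation in [1]

The following comments are not needed for the proof.

First, Appendix A shows that the normalized information density of the backward channel converges in probability to $R_\epsilon(D)$ for every $\epsilon$. In this sense the source and its reproduction are information stable even under asynchronous sampling. This is why the information-spectrum framework can be avoided.

Second, the proof of [1, Lemma D.6] uses convergence in distribution of these information densities as $n\to\infty$, uniformly in the blocklength $k$. Such uniformity does not hold in general. As $k\to\infty$, the information densities of the $n$th approximation and of the source concentrate at $R_n(D)$ and $R_\epsilon(D)$, respectively. Whenever these numbers differ, the uniform distance between the two distribution functions tends to $1$.

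In Proposition 1 they differ for all large $n$ not divisible by $v$. They can also differ when $\epsilon$ is irrational. For $g(t)=2+\sum_{h\ge1}2^{-h}\cos(2\pi ht)$, applying (8) below to the partial sums gives $R_n(D)>2=R_\epsilon(D)$ for every $n$. Our proof avoids the difficulty by evaluating the limit in $k$ for each source separately.

Third, a sampling time offset translates $\sigma^2(t)$ and leaves $\bar R(D)$ unchanged. Within the model of Section III-A, all asynchronous sampling rates and all offsets therefore give the same RDF. This explains the invariance observed numerically in [1, Sec. V-B].

## V. Numerical Examples

In this section rates are in bits. Consider the trapezoidal variance of [1, Sec. V] with a duty cycle of $75\%$ and $D=0.18$. In each period the variance rises linearly from $0.2$ to $5$ during $1\%$ of the period, stays at $5$ for $75\%$, falls linearly during $1\%$, and stays at $0.2$ for the remaining $23\%$. Then

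$$\bar R(D)=\frac12\left[0.75\log_2\frac5D+0.23\log_2\frac{0.2}D+\frac{0.02}{4.8}\int_{0.2}^5\log_2\frac sD\,ds\right]\approx1.851,$$

in agreement with the value $1.85$ reported in [1] for nearly asynchronous sampling.

Now take $p=2$ and $\epsilon=1/2$, so that the samples visit five equally spaced phases. With no offset, three of the five variances equal $5$ and two equal $0.2$. With an offset of $T_{\rm ps}/16$, four equal $5$ and one equals $0.2$. Theorem 1(c) gives the following values.

| Offset | $R_\epsilon(D)$ | $\limsup_nR_n(D)$ | Formula (3) |
|---|---|---|---|
| $0$ | $1.469$ | $1.851$ | fails |
| $T_{\rm ps}/16$ | $1.934$ | $1.934$ | holds |

Both values of $R_\epsilon(D)$ match those in [1, Sec. V-B]. The exceptional case thus already occurs for the source studied there.

## VI. Conclusions

For independent samples of a WSCS Gaussian process with continuous variance, and distortion below the minimum variance, the RDF is the time average of $\frac12\ln(\sigma^2/D)$ over the sampling instants. This average is continuous at irrational sampling ratios, which proves the formula of [1] for asynchronous sampling and evaluates it as an integral. At rational ratios the average may jump, and Theorem 1 determines exactly when the formula remains valid. Samples with memory and larger distortions are not treated here.

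## Appendix A: Proof of Lemma 1

Fix $k$. Let $f_S$ be the density of $\mathbf S$, let $f_W$ be the density of $\mathcal N(\mathbf 0,D\mathsf I_k)$, and define

$$L(\mathbf s,\mathbf y)=\frac{f_W(\mathbf s-\mathbf y)}{f_S(\mathbf s)}.$$

Substituting the Gaussian densities gives

$$\frac1k\ln L(\mathbf s,\mathbf y)=r_k+\frac1{2k}\sum_{i=1}^k\frac{s_i^2}{\sigma_i^2}-\frac{\|\mathbf s-\mathbf y\|^2}{2kD}. \tag{5}$$

### A. Converse

Consider a code with codewords $\mathbf c_1,\dots,\mathbf c_M$ and distortion at most $D+\eta$. Since $\hat{\mathbf S}$ is always one of the codewords,

$$\mathbb E\,L(\mathbf S,\hat{\mathbf S})\le\sum_{m=1}^M\mathbb E\,L(\mathbf S,\mathbf c_m)=\sum_{m=1}^M\int f_W(\mathbf s-\mathbf c_m)\,d\mathbf s=M .$$

Jensen's inequality and (5) give

$$\frac1k\ln M\ \ge\ \frac1k\,\mathbb E\ln L(\mathbf S,\hat{\mathbf S})\ \ge\ r_k+\frac12-\frac{D+\eta}{2D}\ =\ r_k-\frac{\eta}{2D}.$$

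Letting $k\to\infty$ and then $\eta\to0$ shows that $R\geq r$ for every achievable pair $(R,D)$.

### B. Achievability

Fix $\eta>0$, and put $M=\lfloor e^{k(r+\eta)}\rfloor\ge1$ and $\gamma=e^{k(r+\eta/2)}$. Let $\mathbf Y_0,\mathbf Y_1,\dots,\mathbf Y_M$ be IID with law $\mathcal N\big(\mathbf 0,\operatorname{diag}(\sigma_i^2-D)\big)$, and let $\mathbf W$ be independent of them with density $f_W$. Then $\mathbf S=\mathbf Y_0+\mathbf W$ has the law of the source and is independent of $\mathbf Y_1,\dots,\mathbf Y_M$. We use these last $M$ vectors as the codebook and encode $\mathbf S$ by a nearest codeword. The rate is at most $r+\eta$.

Let $\mathcal E$ be the event that $\mathbf Y_0$ is strictly closer to $\mathbf S$ than every codeword. Let $P$ be the joint law of $(\mathbf S,\mathbf Y_0,\dots,\mathbf Y_M)$, and let $Q$ be the product of its marginals. Then $dP/dQ=L(\mathbf S,\mathbf Y_0)$.

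Under $Q$, each of the $M+1$ vectors $\mathbf Y_m$ has the same probability of being strictly closest to $\mathbf S$, so $Q(\mathcal E)\le1/(M+1)$. Splitting $\mathcal E$ according to whether $L(\mathbf S,\mathbf Y_0)$ exceeds $\gamma$, we obtain

$$P(\mathcal E)\le P\big(L(\mathbf S,\mathbf Y_0)>\gamma\big)+\frac{\gamma}{M+1}. \tag{6}$$

The last term is at most $e^{-k\eta/2}$. Under $P$, both $\sum_{i=1}^kS[i]^2/\sigma_i^2$ and $\|\mathbf S-\mathbf Y_0\|^2/D$ are chi-square variables with $k$ degrees of freedom. Applying the weak law of large numbers to each in (5) shows that $\frac1k\ln L(\mathbf S,\mathbf Y_0)\to r$ in probability. Hence (6) gives $P(\mathcal E)\to0$.

Outside $\mathcal E$, some codeword is at least as close to $\mathbf S$ as $\mathbf Y_0$ is. Therefore

$$\min_{1\le m\le M}\|\mathbf S-\mathbf Y_m\|^2\le\|\mathbf W\|^2+\mathbb 1_{\mathcal E}\,\|\mathbf S-\mathbf Y_1\|^2. \tag{7}$$

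Each entry of $\mathbf S-\mathbf Y_1$ is zero-mean Gaussian with variance at most $2V$, and so has fourth moment at most $12V^2$. Thus $\mathbb E\|\mathbf S-\mathbf Y_1\|^4\le12k^2V^2$. By (7) and the Cauchy–Schwarz inequality, the distortion averaged over codebooks is at most

$$D+V\sqrt{12\,P(\mathcal E)},$$

which is at most $D+\eta$ for all large $k$. Some realization of the codebook does at least as well as the average, so $(r,D)$ is achievable. ∎

## Appendix B: Proof of Lemma 2

For an integer $h$, the average $\frac1k\sum_{i=1}^ke^{j2\pi hix}$ equals $1$ if $hx$ is an integer. Otherwise the geometric sum is bounded in $k$, and the average tends to $0$. A trigonometric polynomial $\psi(t)=\sum_{|h|\le H}a_he^{j2\pi ht}$ therefore satisfies

$$A_\psi(x)=\sum_{|h|\le H:\ hx\in\mathbb Z}a_h . \tag{8}$$

In particular, $A_\psi$ equals $a_0=\int_0^1\psi(t)\,dt$ outside the set $\frac1{H!}\mathbb Z$.

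Given $\delta>0$, Weierstrass's theorem [15, Thm. 8.15] provides such a $\psi$ with $\sup|g-\psi|\le\delta$. Corresponding finite averages of $g$ and $\psi$ differ by at most $\delta$, and so do their integrals. The upper and lower limits of the averages of $g$ thus differ by at most $2\delta$. Since $\delta$ is arbitrary, $A_g$ exists everywhere, and

$$|A_g(y)-\bar g|\le2\delta\qquad\text{for all }y\notin\tfrac1{H!}\mathbb Z .$$

This bound applies to every irrational $y$. For any fixed $x$, it also applies to every $y\ne x$ sufficiently close to $x$. As $\delta$ is arbitrary, both remaining claims follow. ∎
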